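# Sharp separation rates for the projected Baringhaus–Franz test under moment bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected Baringhaus–Franz (pBF) test of Banerjee (2023) compares two samples in an infinite dimensional Hilbert space by projecting them onto the observations themselves. We determine, up to constants, how far apart two distributions must be for this test to be guaranteed to detect the difference. Consider the distributions with $(\mathbb E\|X\|^p)^{1/p}\le a_p$ for all $p$, where $a_1=1$, $(a_p)$ is nondecreasing and $a_{2p}/a_p$ is bounded. If $n$ is the smaller sample size, the separation rate in the max-sliced Wasserstein distance is
$$\Big(\sum_{p\le \log n}1/a_p\Big)^{-1}.$$
The lower bound holds for every admissible kernel. The upper bound holds for the square-root and logarithmic kernels, and for every admissible kernel if $a_p\gtrsim p^{1/4}$. In particular, for every admissible kernel, the rate is $(\log n)^{-1/2}$ for sub-Gaussian norms and $1/\log\log n$ for sub-exponential norms, whereas the minimax rate is $n^{-1/2}$. The lower bound comes from a recursive construction in dimension $O(\log^2n)$. On these alternatives the pBF test has nearly trivial power with $n$ observations, while the ordinary energy test needs only $O(\sum_{p\le\log n}1/a_p)$ observations.

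## 1 Introduction

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$, with $n\le m$, be independent observations in an infinite dimensional real separable Hilbert space $\mathcal H$. One way to test $F=G$ is to compare inter-point distances, as the energy test does (Székely and Rizzo, 2004; Baringhaus and Franz, 2004). Another is to compare the laws $F^f$ and $G^f$ of the projections $\langle X,f\rangle$ and $\langle Y,f\rangle$. Since $\mathcal H$ carries no uniform distribution of directions, the second approach requires a choice. Banerjee (2023) proposed drawing $f$ from $(F+G)/2$ and averaging the univariate criterion of Baringhaus and Franz (2010). The resulting pBF test needs no basis and performs well in that article's experiments. The article also derives its limiting power against $n^{-1/2}$ contaminations of a fixed law by another fixed law, and calls the test efficient in the Pitman sense. This leaves open how much of that sensitivity is uniform over alternatives.

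Much is known when the directions are fixed in advance. Bélisle et al. (1997) and Cuesta-Albertos et al. (2007) describe when a restricted family of projections determines a law, and show the role of Carleman's moment condition. The closest quantitative result is due to Cholaquidis (2026). It concerns laws on a ball of $\mathbb R^d$ and a fixed set of directions that leaves an angular gap and satisfies a Remez inequality. In that setting a projection error $\delta$ allows a Wasserstein error of exact order $1/\log(1/\delta)$. These results do not settle the question for the pBF test, because its directions are generated by the alternative itself. Any mass added to hide a difference from one direction becomes a new direction, from which the difference must also be hidden.

In this article we solve this problem over general moment classes. We measure separation by the largest Wasserstein distance between one dimensional projections, which is the natural benchmark for a projection test. Under the conditions (A1) and (A2) below, the separation rate of the pBF test is the reciprocal of the Carleman sum of the class, truncated at $\log n$. Informally, in the worst case the test sees only the first $\log n$ moments. To our knowledge, no uniform separation rate was previously known for this test. The main step is a gluing operation on signed measures. It reduces the mass of the informative directions by an exponential factor and keeps exact control of one projection.

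Section 2 gives the population results. Section 3 gives the rate of the permutation test, compares it with other tests, and examines two modifications. Section 4 lists examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The pBF criterion and the distance between two distributions

Call $\phi:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous and increasing, $\phi(0)=0$, and $\phi'$ is non-constant and completely monotone on $(0,\infty)$. For laws $L_1,L_2$ on $\mathbb R$ with finite second moments, put
$$T_\phi(L_1,L_2)=-\iint\phi(|x-x'|^2)\,d(L_1-L_2)(x)\,d(L_1-L_2)(x').$$
The pBF criterion is
$$\zeta_\phi(F,G)=\int T_\phi(F^f,G^f)\,d\nu(f),\qquad \nu=(F+G)/2.$$
We compare it with the max-sliced Wasserstein distance and the energy distance,
$$W(F,G)=\sup_{\|f\|=1}W_1(F^f,G^f),\qquad \mathcal E(F,G)=2\mathbb E\|X_1-Y_1\|-\mathbb E\|X_1-X_2\|-\mathbb E\|Y_1-Y_2\|.$$

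An admissible function can be written as $\phi(z)=bz+\int_0^\infty(1-e^{-sz})\,\Pi(ds)$, with $b\ge0$ and a nonzero measure $\Pi$ (Schilling et al., 2012, Theorem 3.2). Therefore
$$\phi(x^2)=bx^2+\int_{\mathbb R}(1-\cos tx)\,w_\phi(t)\,dt,\qquad w_\phi(t)=\int_0^\infty\frac{e^{-t^2/4s}}{\sqrt{4\pi s}}\,\Pi(ds).\tag{1}$$
The weight $w_\phi$ decreases in $|t|$. Restricting $\Pi$ to a compact interval shows that $w_\phi(t)\ge ce^{-Ct^2}$ for every admissible $\phi$.

For a sequence $a=(a_p)$, define
$$\mathcal P_a=\Big\{F:\int\|x\|^p\,dF(x)\le a_p^p\ \text{ for } p=1,2,\dots\Big\},\qquad S(x)=\sum_{1\le p\le x}\frac1{a_p}\quad(x\ge1).$$
We use two assumptions.

- **(A1)** $1=a_1\le a_2\le\cdots$, and $a_{2p}\le Da_p$ for some $D$ and all $p$.
- **(A2)** Either $\inf_p a_pp^{-1/4}>0$, or $w_\phi(t)\ge ce^{-C|t|}$ for some $c,C>0$ and all $t$.

The normalization $a_1=1$ is harmless, since a change of scale can be absorbed into $\phi$. The choices $\phi(z)=\sqrt z/2$ (pBF-L2) and $\phi(z)=\log(1+z)$ (pBF-log) have weights $1/(2\pi t^2)$ and $e^{-|t|}/|t|$, so they satisfy (A2) for every $a$.

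Throughout, $c,C,J_0$ denote positive constants that depend at most on $a$, $\phi$ and the level $\alpha$. The values of $c$ and $C$ may change from line to line. Under (A1) we have $S(Kx)\le2KS(x)$ for $K,x\ge1$, so constant factors inside $S$ do not affect rates.

Our first result constructs two laws that are well separated, although almost all of their own projections nearly coincide in total variation. It does not involve $\phi$.

**Theorem 2.1.** *Assume (A1). Let $J\ge J_0$ be a power of two and let $\theta\in(0,1]$. There are $F,G\in\mathcal P_a$, supported in the ball of radius $a_J$ of a subspace of dimension at most $CJ^2$, such that*

*(a) $\int d_{TV}(F^f,G^f)\,d\nu(f)\le e^{-J}$;*

*(b) $W(F,G)\ge c\,\theta/S(J)$;*

*(c) $\mathcal E(F,G)\ge c\,\theta^2/S(J)$.*

The construction starts from an oscillating signed measure on a line. At each step we glue two copies of the current measure along one direction and add a component that cancels their effect on each other. Every point of the new component is an uninformative direction, and the two copies receive exponentially small weights. The moment bounds limit how far from the origin each step may place its mass. Balancing these limits over all steps produces $S(J)$.

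The next result shows that this construction is optimal under (A2). Let
$$\omega(\delta)=\sup\{W(F,G):F,G\in\mathcal P_a,\ \zeta_\phi(F,G)\le\delta\}.$$

**Theorem 2.2.** *Let $\phi$ be admissible and assume (A1). For all sufficiently small $\delta>0$:*

*(a) $\omega(\delta)\ge c/S(\log(1/\delta))$;*

*(b) if (A2) also holds, then $\omega(\delta)\le C/S(\log(1/\delta))$.*

**Remark 1.** Theorem 2.2 of Banerjee (2023) asserts that $\zeta_\phi(F,G)=0$ forces $F=G$. Its proof passes from equality of the projections on $f_1,f_2,\dots$ to equality on their linear combinations, which does not follow from the marginal laws alone. We do not use that theorem.

## 3 Separation rate of the two-sample test

Let $\hat\zeta=\zeta_\phi(\hat F_n,\hat G_m)$, where $\hat F_n,\hat G_m$ are the empirical laws. Fix $\alpha\in(0,1)$. The pBF test rejects when $\hat\zeta>c_\alpha$, where $c_\alpha$ is the $(1-\alpha)$-quantile of the statistic over all permutations of the pooled sample $U_1,\dots,U_N$, $N=n+m$.

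**Theorem 3.1.** *Let $\phi$ be admissible and assume (A1).*

*(a) For each $\theta\in(0,1]$ and all large $n$, there are $F^{(n)},G^{(n)}\in\mathcal P_a$ with $W(F^{(n)},G^{(n)})\ge c\,\theta/S(\log n)$ and*
$$\limsup_{n\to\infty}\ \sup_{m\ge n}\ \mathbb P_{F^{(n)},G^{(n)}}(\hat\zeta>c_\alpha)\le\alpha+C\sqrt\theta .$$

*(b) Assume also (A2). For all large $n$, all $m\ge n$ and all $F,G\in\mathcal P_a$ with $W(F,G)\ge C/S(\log n)$,*
$$\mathbb P_{F,G}(\hat\zeta>c_\alpha)\ge1-Cn^{-1/2}.$$

Thus, under (A1) and (A2), the worst-case power tends to one at separation $C/S(\log n)$. At any separation of smaller order it is asymptotically at most $\alpha$.

### 3.1 Comparison with other tests

The alternatives in part (a) are easy to detect by other means.

**Proposition 3.1.** *Take the pair $F^{(n)},G^{(n)}$ constructed for Theorem 3.1(a). The level $\alpha$ permutation test based on the plug-in energy distance, with $n'$ observations from each law, has power at least*
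$$1-\frac{C\,S(\log n)}{\theta^2n'}.$$

**Remark 2.** The minimax separation rate on $\mathcal P_a$ is $n^{-1/2}$. Boedihardjo (2024, Theorem 1.1) proved that $\mathbb EW(F,\hat F_n)\le C(\mathbb E\|X\|^3)^{1/3}n^{-1/2}$ in $\mathbb R^d$, with a universal constant. The bound passes to $\mathcal H$ by finite dimensional approximation. Hence the test that rejects when $W(\hat F_n,\hat G_m)>Cn^{-1/2}$ attains this rate. Two Bernoulli laws on a line show that no test does better.

### 3.2 Other univariate tests and other directions

One might try to improve the rate by using ranks, the Kolmogorov–Smirnov distance or an adaptive bandwidth on each projection. For each $i\le N$, project the other $N-1$ observations onto $U_i$ and compute a univariate two-sample $p$-value $p_i$. The method may depend on $i$, $U_i$ and the sample sizes. We require only validity: $\mathbb P(p_i\le t)\le t$ when the method is applied to two independent samples from one law on $\mathbb R$. Then combine $p_1,\dots,p_N$ by any rule that has level $\alpha$ for arbitrarily dependent valid $p$-values. Bonferroni's rule and twice the average are examples (see Vovk and Wang, 2020).

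**Theorem 3.2.** *Assume (A1) and let $3\le n\le m$. There are $F,G\in\mathcal P_a$ with $W(F,G)\ge c/S(\log m)$ against which every such test has power at most $\alpha+1/m$.*

One might also project onto differences of observations, or onto the span of several of them. A simpler example limits what this can achieve. We do not claim that its bound is sharp.

**Proposition 3.2.** *For all integers $J,k\ge1$, there are laws $F,G$ on the unit ball of $\mathcal H$ with*
$$W(F,G)\ge\frac{c}{\sqrt{J(J+k)}}\qquad\text{and}\qquad\mathbb E\,d_{TV}(F^V,G^V)\le e^{-J}.$$
*Here $V$ is the span of $k$ independent draws from $\nu$, and $F^V,G^V$ are the laws of the orthogonal projections onto $V$.*

With $k=O(\log n)$, a separation of order $1/\log n$ is therefore compatible with a mean projected discrepancy below any prescribed power of $1/n$.

## 4 Examples

Theorem 3.1 gives the following rates. The first row applies to pBF-L2 and pBF-log. The other rows apply to every admissible $\phi$, including $\phi(z)=1-e^{-z/2}$ (pBF-exp).

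| Tail of the norm | $a_p$ | Separation rate | Sample size for separation $\varepsilon$ |
|---|---|---|---|
| bounded | $1$ | $1/\log n$ | $\exp\Theta(1/\varepsilon)$ |
| sub-Gaussian | $\sqrt p$ | $1/\sqrt{\log n}$ | $\exp\Theta(1/\varepsilon^2)$ |
| sub-exponential | $p$ | $1/\log\log n$ | $\exp\exp\Theta(1/\varepsilon)$ |
| slightly heavier | $p(1+\log p)$ | $1/\log\log\log n$ | $\exp\exp\exp\Theta(1/\varepsilon)$ |
| stretched exponential | $p^\gamma$, $\gamma>1$ | $1$ | no uniform bound for small $\varepsilon$ |

In the sub-exponential class, Proposition 3.1 gives a doubly exponential gap between two practical tests. There are alternatives on which the pBF test has power close to $\alpha$ with $n$ observations, while the energy test has power close to one with $O(\log\log n)$ observations.

## 5 Discussion and conclusion

The $n^{-1/2}$ sensitivity of the pBF test to fixed contaminations cannot be made uniform at any polynomial rate, for any admissible kernel. Under (A1) and (A2), the uniform rate is $1/S(\log n)$. These are worst-case statements about alternatives that change with $n$, so they do not conflict with the good performance observed by Banerjee (2023) on particular models.

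Three cases remain open here. Our alternatives use $O(\log^2n)$ dimensions, and we have not found the rate in a fixed dimension. When (A2) fails, as it does for pBF-exp on bounded data, we prove only the lower bound. Finally, Theorem 3.2 allows arbitrary univariate tests, but it does not cover permutation calibration of an arbitrary aggregate of them.

## Appendix

For a finite signed measure $\beta$, write $|\beta|$ for its variation measure and $\|\beta\|_{\rm var}$ for the total mass of $|\beta|$. Thus $d_{TV}(F,G)=\|F-G\|_{\rm var}/2$. Put $\hat\beta(\xi)=\int e^{i\langle x,\xi\rangle}d\beta(x)$, and let $\beta^y$ be the image of $\beta$ under $\langle\cdot,y\rangle$. Call $y$ *blind* for $\beta$ if $\beta^y=0$. The blind points form a closed cone. Define
$$\operatorname{vis}(\beta)=|\beta|(\{y:\beta^y\ne0\}).$$
We often use $(\beta_1\times\beta_2)^{(y_1,y_2)}=\beta_1^{y_1}*\beta_2^{y_2}$. Throughout, $q=81$, $a_0=1$, and (A1) is in force. It implies
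$$a_M\le Da_p\max(1,M/p)^{\log_2D}\le Ca_pe^{M/p}\qquad(M,p\ge1).\tag{2}$$

**Lemma A.1.** *For each integer $M\ge1$ and each $\sigma>0$, there are a Euclidean space $V$ of dimension at most $CM$, finitely supported signed measures $P,Q_+,Q_-$ on $V$, and $\ell\in V$ with the following properties.*

*(i) $\|P\|_{\rm var}=1$ and $\|Q_\pm\|_{\rm var}=q^{-M}/2$. All three supports lie in the ball of radius $\sqrt{3q}\,\sigma$.*

*(ii) $P^y=Q_+^y+Q_-^y$ for $y\in\operatorname{supp}P$, and $P^y=Q_\mp^y$ for $y\in\operatorname{supp}Q_\pm$.*

*(iii) $\hat P(t\ell)=(i\sin t)^M$ and $\hat Q_\pm(t\ell)=0$ for all $t$, and $\|\ell\|^2\le3q^2M^2/\sigma^2$.*

**Proof.** For $A\in\{q,2q\}$, take orthonormal vectors $e_{jk}$ ($1\le j\le A$, $1\le k\le q$) and $f_0,\dots,f_A$. Put
$$g_j^\pm=\sum_ke_{jk}+f_0\pm\sqrt q\,f_j,\qquad \ell_A=\sum_{j,k}e_{jk}-qf_0.$$
Then
$$\langle g_j^\pm,e_{j'k}\rangle=\mathbf 1\{j=j'\},\quad\langle g_j^+,g_{j'}^-\rangle=1,\quad\langle e_{jk},\ell_A\rangle=1,\quad\langle g_j^\pm,\ell_A\rangle=0.$$
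Also $\|g_j^\pm\|^2=2q+1$ and $\|\ell_A\|^2\le3q^2$. Write $[x]=(\delta_x-\delta_{-x})/2$, so that $[0]=0$, and set
$$P_A=\frac1{Aq}\sum_{j,k}[e_{jk}],\qquad Q_{A,\pm}=\frac1{A^2}\sum_j[g_j^\pm].$$
These measures have variation norms $1$ and $1/A$.

At $y=e_{jk}$ we have $P_A^y=[1]/(Aq)$ and $Q_{A,\pm}^y=[1]/A^2=(q/A)P_A^y$. At $y=g_j^\pm$ we have $P_A^y=[1]/A=Q_{A,\mp}^y$. Replacing $y$ by $-y$ changes the sign of each projection. Finally, $P_A^{\ell_A}=[1]$ and $Q_{A,\pm}^{\ell_A}=0$.

Take the orthogonal sum of $M$ such spaces, one with $A=2q$ and the others with $A=q$. Let $P,Q_+,Q_-$ be the product measures, and let $\ell$ be the sum of the vectors $\ell_A$. Projections of products are convolutions. Hence $Q_\pm^y=P^y/2$ on $\operatorname{supp}P$ and $Q_\mp^y=P^y$ on $\operatorname{supp}Q_\pm$, and the Fourier identities hold. To finish, dilate the measures by $\sigma/\sqrt M$ and multiply $\ell$ by $\sqrt M/\sigma$. ∎

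We now define the gluing step. Let $\beta$ be a finite signed measure on a Euclidean space $E=\mathbb Ru\oplus E'$, where $u\neq0$. Write $\bar x$ for the orthogonal projection of $x$ onto $\mathbb Ru$, and $\bar\beta$ for the image of $\beta$ under this projection. Let $\iota_+$ and $\iota_-$ be the two natural isometric embeddings of $E$ into $\tilde E=\mathbb Ru\oplus E'\oplus E'$. They agree on $\mathbb Ru$ and satisfy $\langle\iota_+x,\iota_-x'\rangle=\langle\bar x,\bar x'\rangle$. Given $h>0$ and the objects of Lemma A.1, define on $\tilde E\oplus V$
$$\tilde\beta=\bar\beta\times P-(\iota_+\beta)\times Q_+-(\iota_-\beta)\times Q_-,\qquad\tilde u=(u,h\ell).\tag{3}$$

**Lemma A.2.** *We have $\operatorname{vis}(\tilde\beta)\le q^{-M}\operatorname{vis}(\beta)$. The Fourier transform of $\tilde\beta$ at $t\tilde u$ equals $(i\sin ht)^M\hat\beta(tu)$.*

**Proof.** Let $x\in\mathbb Ru$. The measures $\bar\beta$, $\iota_+\beta$ and $\iota_-\beta$ all have projection $\beta^x$ along $x$. Thus, for every $y\in V$,
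$$\tilde\beta^{(x,y)}=\beta^x*(P^y-Q_+^y-Q_-^y).$$
Taking $(x,y)=\tilde u$ proves the second assertion. Taking $y\in\operatorname{supp}P$ shows that the first term of (3) is carried by blind points of $\tilde\beta$.

Now let $x\in E$ and $y\in\operatorname{supp}Q_+$. Along $\iota_+x$, both $\bar\beta$ and $\iota_-\beta$ project to $\beta^{\bar x}$, while $\iota_+\beta$ projects to $\beta^x$. Therefore
$$\tilde\beta^{(\iota_+x,y)}=\beta^{\bar x}*(P^y-Q_-^y)-\beta^x*Q_+^y=-\beta^x*Q_+^y.$$
This vanishes whenever $x$ is blind for $\beta$. The same holds with the signs exchanged. Hence $\operatorname{vis}(\tilde\beta)\le(\|Q_+\|_{\rm var}+\|Q_-\|_{\rm var})\operatorname{vis}(\beta)$. ∎

The next lemma uses the classical construction of cutoffs by repeated averaging (Hörmander, 1990, Section 1.3).

**Lemma A.3.** *Let $J\ge1$ be an integer and $h=1/S(J)$. There is an even function $\psi:\mathbb R\to[0,1]$, equal to one on $[-\frac14,\frac14]$ and to zero outside $[-\frac12,\frac12]$, with the following property. For every integer $k\ge0$,*
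$$\hat\rho_k(t)=\frac{\psi(ht-\pi/2)+\psi(ht+\pi/2)}{(i\sin ht)^k},$$
*read as zero where the numerator vanishes, is the Fourier transform of a real signed measure $\rho_k$, and*
$$\int|z|^p\,d|\rho_k|(z)\le128\cdot3^k(32a_p)^p\qquad(0\le p\le J).$$

**Proof.** Put $l_0=1/16$ and $l_j=h/(16a_j)$ for $1\le j\le J$. These numbers sum to $1/8$. Let $\psi$ be the convolution of $\mathbf 1_{[-3/8,3/8]}$ with the uniform densities on $[-l_j,l_j]$, $0\le j\le J$.

Fix $p\le J$ and put $\Lambda=16a_p/h$. Since $S(J)\ge\max(1,p/a_p)$, we have $\Lambda\ge16\max(1,p)$. The derivative of the $j$th uniform density is a measure of variation norm $1/l_j$. Differentiating the first $j$ densities once each gives $\|\psi^{(j)}\|_\infty\le16\Lambda^{j-1}$ for $1\le j\le p+1$, with derivatives understood weakly.

On the complex unit disc, $|\cos x|\ge2-\cosh1>1/3$. By Cauchy's estimate, the $j$th derivative of $(\cos x)^{-k}$ on $[-\frac12,\frac12]$ is at most $3^kj!\,2^j$ in modulus. For $1\le j\le p+1$ this is at most $2\cdot3^k\Lambda^{j-1}$. Leibniz's rule now shows that $\chi=\psi\cos^{-k}$ satisfies
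$$\max\big(\|\chi^{(p)}\|_\infty,\|\chi^{(p+1)}\|_\infty\big)\le64\cdot3^k(2\Lambda)^p.$$
Let $\check\chi$ be the inverse Fourier transform of $\chi$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\int|z|^p|\check\chi(z)|\,dz\le\Big(\pi\int z^{2p}(1+z^2)|\check\chi(z)|^2dz\Big)^{1/2}\le64\cdot3^k(2\Lambda)^p.$$
The function $\hat\rho_k(t)$ is a sum of unimodular multiples of $\chi(ht-\pi/2)$ and $\chi(ht+\pi/2)$. So $\rho_k$ has a density of modulus at most $2h^{-1}|\check\chi(z/h)|$, which gives the bound. It is real because $\hat\rho_k(-t)=\overline{\hat\rho_k(t)}$. ∎

We next record a representation of the criterion. Define $\kappa(x)=(\sqrt{2b}\,x,\ t\mapsto e^{itx}-1)$ in $\mathbb R\oplus L_2(w_\phi\,dt;\mathbb C)$, regarded as a real Hilbert space. By (1), $\|\kappa(x)-\kappa(x')\|^2=2\phi(|x-x'|^2)$. Consequently,
$$T_\phi(L_1,L_2)=\Big\|\int\kappa\,d(L_1-L_2)\Big\|^2\ge\int|\hat L_1-\hat L_2|^2w_\phi\,dt.\tag{4}$$
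Concavity of $\phi$ gives
$$\|\kappa(x)\|^2=2\phi(x^2)\le2\phi(1)(1+x^2).\tag{5}$$
For $F,G\in\mathcal P_a$, put $\mu=F-G$ and $\Theta_j=\int x^{\otimes j}d\mu(x)\in\mathcal H^{\otimes j}$.

**Lemma A.4.** *Assume (A2). For each $\eta\in(0,1)$ there is $K$, depending only on $\eta,a,\phi$, such that for all $p\ge1$ and $F,G\in\mathcal P_a$,*
$$\zeta_\phi(F,G)\le e^{-Kp}\quad\Longrightarrow\quad\|\Theta_j\|\le\eta^pa_p^j\quad(0\le j\le p).$$

**Proof.** Write $\zeta=\zeta_\phi(F,G)$ and $H(t)=\iint e^{it\langle x,y\rangle}d\mu(x)\,d\mu(y)$. Since $|\mu|\le2\nu$, we have $|H(t)|^2\le4\int|\hat\mu(ty)|^2d\nu(y)$. Using (4) and the moment bounds, we obtain
$$\int|H|^2w_\phi\,dt\le4\zeta,\qquad H^{(j)}(0)=i^j\|\Theta_j\|^2,\qquad\|H^{(2p)}\|_\infty\le4a_{2p}^{4p}.$$
Let $\epsilon\in(0,1)$ and $\tau=2p\epsilon/a_{2p}^2$. Under the first alternative in (A2) we have $\tau^2\le Cp$, and in any case $\tau\le2p$. So either alternative, together with (2), gives $\tau w_\phi(\tau)\ge\epsilon e^{-Cp}$.

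Let $\mathcal T$ be the Taylor polynomial of degree $2p-1$ of $s\mapsto H(\tau s)$. Its error on $[-1,1]$ is at most $4(2p\epsilon)^{2p}/(2p)!\le4(e\epsilon)^{2p}$. Hence
$$\|\mathcal T\|_{L_2[-1,1]}\le(4\zeta e^{Cp}/\epsilon)^{1/2}+6(e\epsilon)^{2p}.$$
By the three-term recurrence, the coefficients of the $k$th Legendre polynomial have modulus at most $3^k$, and at most $4^k$ after normalization in $L_2[-1,1]$. Expanding $\mathcal T$ in this basis, each of its monomial coefficients has modulus at most $16^p\|\mathcal T\|_{L_2[-1,1]}$.

The $j$th coefficient has modulus $\tau^j\|\Theta_j\|^2/j!$. For $j\le p$ we have $j!/\tau^j\le a_p^{2j}(D^2/\epsilon)^p$. Therefore
$$\|\Theta_j\|^2\le a_p^{2j}\Big\{(16D^2/\epsilon)^p(4\zeta e^{Cp}/\epsilon)^{1/2}+6(16e^2D^2\epsilon)^p\Big\}.$$
Choose $\epsilon$ so that the second term in braces is at most $\eta^{2p}/2$ for all $p\ge1$. Then choose $K$ so that the same holds for the first term. ∎

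Bounds on Wasserstein distances through moments appear in Kong and Valiant (2017) and Rigollet and Weed (2019). We need a version for general moment sequences, and obtain it by Taylor continuation in the manner of Bang (1953).

**Lemma A.5.** *Let $\eta=1/(2eD)$, $J=2^r$ and $F,G\in\mathcal P_a$. If $\|\Theta_j\|\le\eta^Ja_J^j$ for $0\le j<J$, then $W(F,G)\le C/S(J)$.*

**Proof.** Write $S=S(J)$. Since $W\le2$, we may assume $S\ge2$. Fix a unit vector $f$ and put $g(t)=\hat\mu(tf)$, so that $\|g^{(p)}\|_\infty\le2a_p^p$. Call $t$ *$p$-good* if $|g^{(j)}(t)|\le\eta^pa_p^j$ for $0\le j<p$. By hypothesis, $0$ is $J$-good.

Put $c_0=\eta/(4eD)$. Suppose that $t$ is $2p$-good and $|s|\le c_0p/a_{2p}$. For $j<p$, Taylor's formula gives
$$
\begin{aligned}
|g^{(j)}(t+s)|&\le a_{2p}^j\Big\{\eta^{2p}e^{c_0p}+\frac{2(c_0p)^{2p-j}}{(2p-j)!}\Big\}\\
&\le a_p^jD^p\{\eta^{2p}e^p+2(ec_0)^p\}\le\eta^pa_p^j.
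\end{aligned}
$$
Thus $t+s$ is $p$-good. Since $S(2p)-S(p)\le Dp/a_{2p}$, iteration shows that every $t$ with $|t|\le(c_0/D)\{S-S(2^k)\}$ is $2^k$-good, for $0\le k\le r$. Choose $2^k\in(S/4,S/2]$. Then $S(2^k)\le S/2$, and so
$$|g(t)|\le e^{-S/4}\qquad\text{for }|t|\le T:=c_0S/(2D).$$

Let $v$ be 1-Lipschitz with $v(0)=0$. Let $v_S$ equal $v$ on $[-S,S]$, vanish outside $[-2S,2S]$, and be linear in between. Then $v_S$ is 1-Lipschitz, and $\int|v-v_S|\,d|\mu^f|\le4a_2^2/S$. Take a probability density $K_T$ with Fourier transform supported in $[-T,T]$ and first absolute moment at most $C/T$, for instance one proportional to $\{\sin(Tx/4)/x\}^4$. Then $\|v_S-v_S*K_T\|_\infty\le C/T$. Fourier inversion gives
$$\Big|\int v_S*K_T\,d\mu^f\Big|\le\frac T\pi\|v_S\|_{L_1}e^{-S/4}\le CS^3e^{-S/4}\le C/S.$$
Hence $|\int v\,d\mu^f|\le C/S$, and Kantorovich–Rubinstein duality completes the proof. ∎

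For the sample statistic, put $b_j=1/n$ for $j\le n$ and $b_j=-1/m$ for $j>n$. Let
$$\hat\Delta(y)=\sum_jb_j\kappa(\langle U_j,y\rangle),\qquad\Delta(y)=\int\kappa(\langle x,y\rangle)\,d\mu(x).$$
By (4), $\hat\zeta=\frac12\sum_i|b_i|\,\|\hat\Delta(U_i)\|^2$ and $\zeta_\phi(F,G)=\int\|\Delta\|^2d\nu$. A star denotes a quantity computed after a uniformly random permutation of the pooled sample.

**Lemma A.6.** *For $F,G\in\mathcal P_a$, $m\ge n\ge2$ and $i\le N$,*
$$\mathbb E\big(\|\hat\Delta(U_i)-\Delta(U_i)\|^2\,\big|\,U_i\big)\le\frac Cn(1+\|U_i\|^4),\qquad\mathbb E\,c_\alpha\le\frac Cn.$$

**Proof.** Write $\hat\Delta(y)-\Delta(y)=\sum_jb_j\{\kappa(\langle U_j,y\rangle)-\mathbb E\kappa(\langle U_j,y\rangle)\}$ for fixed $y$, and then substitute $y=U_i$. Given $U_i$, the terms with $j\ne i$ are independent and centred. By (5) and $\sum_jb_j^2\le2/n$, they contribute at most $C(1+\|U_i\|^2)/n$. The term $j=i$ contributes at most $C(1+\|U_i\|^4)/n^2$.

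For the second bound, fix $i$ and put $Z_j=\kappa(\langle U_j^*,U_i^*\rangle)$. By (5), $\mathbb E\|Z_j\|^2\le C$ for every $j$. The variables $Z_j$, $j\ne i$, are exchangeable. Let $A$ be their common mean squared norm and $B$ the common mean inner product of two of them, so that $|B|\le A$. Since $\sum_{j\ne i}b_j=-b_i$,
$$\mathbb E\Big\|\sum_{j\ne i}b_jZ_j\Big\|^2=(A-B)\sum_{j\ne i}b_j^2+Bb_i^2\le C/n.$$
Adding the term $j=i$ and averaging over $i$ gives $\mathbb E\hat\zeta^*\le C/n$. Markov's inequality gives $c_\alpha\le\alpha^{-1}\mathbb E(\hat\zeta^*\mid U_1,\dots,U_N)$. ∎

**Proof of Theorem 2.1.**

*Step 1: the recursion.* Write $J=2^r$ and $h=1/S(J)\le1$. Put
$$M_j=2^j,\qquad k_j=2^j-1,\qquad\sigma_j^2=hM_ja_{M_j}.$$
Monotonicity of $(a_p)$ gives $\sum_{j=0}^rM_j/a_{M_j}\le2S(J)$. It follows that
$$\sum_{j=0}^r\frac{h^2M_j^2}{\sigma_j^2}\le2,\qquad\sum_{i=0}^j\sigma_i^2\le2a_{M_j}^2\quad(j\le r).\tag{6}$$

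Start from $E_{r+1}=\mathbb R$, $u_{r+1}=1$ and $\beta_{r+1}=\rho_{k_{r+1}}$. For $j=r,r-1,\dots,0$, obtain $(E_j,\beta_j,u_j)$ from $(E_{j+1},\beta_{j+1},u_{j+1})$ by (3), with $M=M_j$ and $\sigma=\sigma_j$. Since $k_{j+1}-M_j=k_j$, Lemma A.2 gives $\beta_j^{u_j}=\rho_{k_j}$ for every $j$. By (6), $1\le\|u_j\|^2\le1+6q^2$. Also $\dim E_j\le2\dim E_{j+1}+C2^j$, so $\dim E_0\le CJ^2$.

Write $\beta=\beta_0$ and $u=u_0$. Lemmas A.2 and A.3 give
$$\beta(E_0)=0,\qquad\hat\beta\Big(\frac{\pi u}{2h}\Big)=1,\qquad\operatorname{vis}(\beta)\le128(3/q)^{2J-1}\le Ce^{-J}.\tag{7}$$

*Step 2: moments.* Expand the recursion starting from $j=0$. For each $j\le r$, group the terms that take $Q_+$ or $Q_-$ at steps $0,\dots,j-1$ and take $P$ at step $j$. The finitely supported factors of this group have total variation $q^{-k_j}$. The remaining factor is an isometric copy of $\bar\beta_{j+1}$, which is the image of $\rho_{k_{j+1}}$ under $z\mapsto zu_{j+1}/\|u_{j+1}\|^2$. The factors lie in orthogonal subspaces. By (6), a point of the group with parameter $z$ therefore has squared norm at most $z^2+6qa_{M_j}^2$. The terms that never take $P$ satisfy the same bounds as the group $j=r$.

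Since $q^{-k_j}3^{k_{j+1}}=27\cdot9^{-M_j}$, Lemma A.3 gives
$$\int\|x\|^pd|\beta|\le C^{p+1}\sum_{j=0}^r9^{-M_j}\big(a_p^p+a_{M_j}^p\big)\qquad(0\le p\le J).$$
By (2), $a_{M_j}^p\le C^pa_p^pe^{M_j}$, and $\sum_j(e/9)^{M_j}<\infty$. Thus there is $C_0\ge1$, independent of $J$, such that
$$\int\|x\|^pd|\beta|\le C_0^{p+1}a_p^p\quad(0\le p\le J),\qquad\operatorname{vis}(\beta)\le C_0e^{-J}.\tag{8}$$

*Step 3: probability laws.* Put $L=eC_0$. Let $\gamma^\circ$ be the image of $\beta/(2C_0)$ under $x\mapsto x/L$. Let $\gamma=\gamma_+-\gamma_-$ be the Jordan decomposition of its restriction to the ball of radius $a_J$. By (8) and Markov's inequality with $p=J$,
$$\|\gamma^\circ\|_{\rm var}\le\tfrac12,\qquad\|\gamma-\gamma^\circ\|_{\rm var}\le\tfrac12e^{-J},\qquad\int\|x\|^pd|\gamma|\le\tfrac12a_p^p\quad(p\ge0).\tag{9}$$
For $p>J$, the last bound holds because $a_J\le a_p$.

Embed $E_0$ isometrically in $\mathcal H$ and choose a unit vector $e_*\perp E_0$. Define
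$$
\begin{aligned}
F&=\tfrac12\delta_{e_*}+\theta\gamma_++\big(\tfrac12-\theta\gamma_+(E_0)\big)\delta_0,\\
G&=\tfrac12\delta_{e_*}+\theta\gamma_-+\big(\tfrac12-\theta\gamma_-(E_0)\big)\delta_0.
\end{aligned}\tag{10}
$$
By (9), these laws belong to $\mathcal P_a$, and they have the stated support. Since $\gamma^\circ(E_0)=0$, their difference $\mu$ satisfies
$$\|\mu-\theta\gamma^\circ\|_{\rm var}\le\theta e^{-J}.\tag{11}$$

*Step 4: parts (a) and (b).* The points $0$ and $e_*$ are blind for $\gamma^\circ$, because its total mass is zero. By (8), the points that are not blind for $\gamma^\circ$ have $\nu$-measure at most $e^{-J}/4$. At every blind point $f$, (11) gives $d_{TV}(F^f,G^f)\le e^{-J}/2$. This proves (a).

For $\xi=L\pi u/(2h)$, (7) and (11) give $|\hat\mu(\xi)|\ge\theta\{1/(2C_0)-e^{-J}\}$. On the other hand, $|\hat\mu(\xi)|\le\|\xi\|W(F,G)$ and $\|\xi\|\le C/h$. This proves (b) for large $J$.

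*Step 5: part (c).* For a signed measure $\lambda$, put $I_s(\lambda)=\iint e^{-s\|x-x'\|^2}d\lambda(x)\,d\lambda(x')\ge0$. The identity $\int_0^\infty(1-e^{-sz^2})s^{-3/2}ds=2\sqrt\pi|z|$ gives
$$\mathcal E(F,G)=\frac1{2\sqrt\pi}\int_0^\infty I_s(\mu)\,s^{-3/2}\,ds.\tag{12}$$
The last gluing step has $M=1$, $A=2q$ and $\sigma=\sqrt h$. The restriction $\lambda$ of $\beta$ to the line $\mathbb Ru_1\times\{\sqrt h\,e_{11}\}$ is a translate of $\bar\beta_1/(4q^2)$. The rest of $\beta$ lies at distance at least $\sqrt h$ from this line. Hence $I_s(\beta)\ge I_s(\lambda)-2C_0^2e^{-sh}$, where
$$I_s(\lambda)=\frac1{16q^4\sqrt{4\pi s}}\int|\hat\rho_1(t/\|u_1\|)|^2e^{-t^2/4s}\,dt.$$
We have $|\hat\rho_1(t/\|u_1\|)|\ge1$ on an interval of length at least $1/(2h)$ contained in $[0,C/h]$. For $K\ge1$ and $K\le sh^2\le2K$, it follows that
$$I_s(\beta)\ge cK^{-1/2}-2C_0^2e^{-K},$$
with $c$ independent of $K$. Fix $K$ so that the right side is positive. Rescaling and using (11), we get $I_s(\mu)\ge c\theta^2$ for $KL^2\le sh^2\le2KL^2$ and large $J$. Integrating over this range in (12) gives $\mathcal E(F,G)\ge c\theta^2h$. ∎

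**Proof of Theorem 2.2.** (a) For the pair in Theorem 2.1, all inner products between support points have modulus at most $a_J^2$. By (4), $T_\phi(F^f,G^f)\le8\phi(a_J^4)\,d_{TV}(F^f,G^f)$ for $\nu$-almost every $f$. By (2) and (5), $\phi(a_J^4)$ grows at most polynomially in $J$. Thus, for large $J$,
$$\zeta_\phi(F,G)\le e^{-J/2}.\tag{13}$$
Take $\theta=1$, and let $J$ be the smallest power of two with $J\ge2\log(1/\delta)$.

(b) Take $K$ from Lemma A.4 with $\eta=1/(2eD)$. Let $J$ be the largest power of two with $KJ\le\log(1/\delta)$. If $\zeta_\phi(F,G)\le\delta$, Lemmas A.4 and A.5 give $W(F,G)\le C/S(J)\le C/S(\log(1/\delta))$. ∎

**Proof of Theorem 3.1.** (a) Use the pair (10), where $J$ is the smallest power of two with $J\ge4\log n$. Theorem 2.1(b) gives the separation, and (13) gives $\zeta_\phi(F,G)\le n^{-2}$. It suffices to bound the power along an arbitrary sequence $m=m_n\ge n$.

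Let $\hat p_X$ and $\hat p_Y$ be the proportions of observations equal to $e_*$ in the two samples. Projection onto $e_*$ gives the indicator of this event. So the directions $U_i=e_*$ contribute
$$A_n=\phi(1)(\hat p_X+\hat p_Y)(\hat p_X-\hat p_Y)^2$$
to $\hat\zeta$. The directions $U_i=0$ contribute nothing. Write $\hat\zeta=A_n+R_n$, where $R_n\ge0$. Lemma A.6 and (9) give
$$\mathbb ER_n\le2\zeta_\phi(F,G)+\frac Cn\int_{y\notin\{0,e_*\}}(1+\|y\|^4)\,d\nu(y)\le\frac2{n^2}+\frac{C\theta}n.$$

Put $s_n=4nm/\{N\phi(1)\}\le Cn$. The indicators are i.i.d. Bernoulli$(1/2)$, so $s_nA_n$ converges in distribution to $\chi_1^2$.

Let $\bar p$ be the pooled proportion, which tends to $1/2$ in probability. Given the data, $n\hat p_X^*$ is hypergeometric with variance $nm\bar p(1-\bar p)/(N-1)$, and $\hat p_X^*-\hat p_Y^*=(N/m)(\hat p_X^*-\bar p)$. A standardized hypergeometric variable is asymptotically normal when its variance diverges (Hájek, 1960). Hence the conditional law of $s_nA_n^*$ converges in probability to $\chi_1^2$.

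For every permutation, $\hat\zeta^*\ge A_n^*$. Therefore $s_nc_\alpha\ge z_\alpha-o_P(1)$, where $z_\alpha$ is the $(1-\alpha)$-quantile of $\chi_1^2$. Markov's inequality for $R_n$ now gives
$$\limsup_n\mathbb P(\hat\zeta>c_\alpha)\le\mathbb P(\chi_1^2\ge z_\alpha-\sqrt\theta)+\limsup_n\frac{s_n\mathbb ER_n}{\sqrt\theta}\le\alpha+C\sqrt\theta.$$

(b) By Theorem 2.2(b), the assumed separation with a large enough $C$ implies $\zeta:=\zeta_\phi(F,G)\ge n^{-1/4}$. Put
$$Z=\tfrac12\sum_i|b_i|\,\|\Delta(U_i)\|^2,\qquad R=\tfrac12\sum_i|b_i|\,\|\hat\Delta(U_i)-\Delta(U_i)\|^2.$$
Then $\hat\zeta\ge Z/2-R$ and $\mathbb EZ=\zeta$. By (5), $\|\Delta(y)\|^2\le C(1+\|y\|^2)$, so $\operatorname{Var}Z\le C/n$. Lemma A.6 gives $\mathbb E(R+c_\alpha)\le C/n$. Hence
$$\mathbb P(\hat\zeta\le c_\alpha)\le\mathbb P(Z<\zeta/2)+\mathbb P(R+c_\alpha\ge\zeta/4)\le\frac C{n\zeta^2}+\frac C{n\zeta}\le Cn^{-1/2}.\qquad∎$$

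**Proof of Proposition 3.1.** There is a map $\kappa_0$ from $\mathcal H$ into a Hilbert space with $\kappa_0(0)=0$ and $\|\kappa_0(x)-\kappa_0(x')\|^2=2\|x-x'\|$ (Schoenberg, 1938). Put $\Delta_0=\int\kappa_0\,d\mu$, and let $\hat\Delta_0$ be its empirical version. Then $\mathcal E=\|\Delta_0\|^2$, and the test statistic is $\|\hat\Delta_0\|^2$.

Since $\mathbb E\|\kappa_0(U_j)\|^2\le2$, independence gives $\mathbb E\|\hat\Delta_0-\Delta_0\|^2\le4/n'$. The exchangeability computation in Lemma A.6 shows that the permutation critical value has mean at most $C/n'$. The test rejects if this critical value and $\|\hat\Delta_0-\Delta_0\|^2$ are both less than $\mathcal E/4$. Its power is therefore at least $1-C/(n'\mathcal E)$, and Theorem 2.1(c) completes the proof. ∎

**Proof of Theorem 3.2.** Apply Theorem 2.1 with $\theta=1$, where $J$ is the smallest power of two with $J\ge\max\{J_0,\log(4m^3)\}$. Given $U_i=f$, the joint law of the projected observations is within total variation distance $n\,d_{TV}(F^f,G^f)$ of $(G^f)^{\otimes(N-1)}$. Since $F,G\le2\nu$, the law of $p_i$ is within $2ne^{-J}$ of the law of a valid $p$-value.

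On an enlarged probability space, maximal coupling gives valid $p$-values $\tilde p_i$ with $\mathbb P(p_i\ne\tilde p_i)\le2ne^{-J}$. Applied to $\tilde p_1,\dots,\tilde p_N$, the rule rejects with probability at most $\alpha$. So the power is at most $\alpha+2nNe^{-J}\le\alpha+1/m$. ∎

**Proof of Proposition 3.2.** We perturb a Gaussian law along one hidden direction, a device familiar from Diakonikolas et al. (2017). Let $d=K(J+k)$ and $t^2=KdJ$, where $K$ is a large absolute integer. Let $\Gamma=N(0,I_d/(4d))$, and let $\nu$ be $\Gamma$ conditioned on the unit ball. The chi-square Chernoff bound gives $\|\nu-\Gamma\|_{\rm var}\le2e^{-d/2}$.

Let $F$ and $G$ have densities $1\pm\sin(tx_1)$ with respect to $\nu$. Then $(F+G)/2=\nu$ is spherically symmetric, so $V$ is a uniformly random $k$-dimensional subspace. Let $R$ be the distance from the first coordinate vector to $V$. Integrating $\sin(tx_1)$ over the Gaussian component orthogonal to $V$ gives
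$$d_{TV}(F^V,G^V)\le e^{-t^2R^2/(8d)}+2e^{-d/2}.$$
For independent chi-square variables,
$$\mathbb P(R^2<1/2)=\mathbb P(\chi_{d-k}^2<\chi_k^2)\le\mathbb Ee^{(\chi_k^2-\chi_{d-k}^2)/4}=2^{k/2}(2/3)^{(d-k)/2}.$$
For large $K$, these bounds give $\mathbb E\,d_{TV}(F^V,G^V)\le e^{-J}$. Finally, the 1-Lipschitz function $t^{-1}\sin(tx_1)$ gives
$$W(F,G)\ge\frac2t\int\sin^2(tx_1)\,d\nu\ge\frac{1-e^{-t^2/(2d)}-4e^{-d/2}}t\ge\frac{c}{\sqrt{J(J+k)}}.\qquad∎$$
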